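# Alternating diffusion under an arbitrary joint law: universal limit and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating diffusion fuses simultaneous recordings by multiplying the diffusion operators of the individual sensors. Its asymptotic theory assumes a latent common manifold, observed together with conditionally independent nuisance variables. We remove these assumptions. For any number of manifold-valued sensors and every joint law with regular marginals, the rescaled operator converges in the norm resolvent sense. The limit is the form sum of the single-sensor generators on the functions that have finite Dirichlet energy for every sensor. When a common manifold is present, we determine the error up to constants for every dependence between the nuisance variables. We also prove convergence of the eigenvalues and eigenvectors computed from a finite sample.

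## 1. Introduction

When several sensors record one system, each recording mixes what the sensors share with effects particular to one device. Separating the two without a model of the devices is a basic task in multimodal data analysis. Alternating diffusion (AD), introduced by Lederman and Talmon [1], approaches it by building a diffusion operator [3] for each sensor and multiplying these operators.

Talmon and Wu [2] gave AD a geometric interpretation. In their model, two sensors observe isometric copies of $M\times N_1$ and $M\times N_2$. The common manifold $M$ carries a sensor-dependent metric, and the nuisance variables in $N_1,N_2$ are independent given the point of $M$. Their main theorem treats the case without nuisance variables. It expands AD in the bandwidth $\epsilon$ on a fixed smooth function, and finds a deformed Laplace–Beltrami operator at first order. A corollary covers nuisance variables after they are integrated out by an operator that cannot be computed from data.

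Later analyses retain a common manifold. Shnitzer et al. [4] expand products of forward and backward operators on two diffeomorphic manifolds and obtain sums of Laplacians, related to Froyland's dynamic Laplacian [5]. Yeh et al. [6] bound the bias and variance of a landmark variant. Ding, Shen and Wu [7] do so for a related operator with many diffeomorphic views, and leave its spectral behavior open. A different algorithm, due to Dietrich et al. [8], searches for functions that are smooth in all views at once.

Yet the algorithm runs on any paired data. The nuisance variables may be dependent, a sensor's range need not be a product, and the shared structure need not be a manifold. We determine what AD computes in this generality, and make three contributions.

(i) For **every** joint law with regular marginals, AD has a limit in operator norm, without marginalization (Theorem 3.2). The limit acts on a continuum version of the jointly smooth functions of [8]. This space can be strictly smaller than the common part of Gács and Körner [9].

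(ii) When the sensors share a manifold, we give a necessary and sufficient condition for AD to recover it, with matching upper and lower bounds on the error (Theorem 3.4). Conditional independence is not needed. A conditional maximal correlation $\rho<1$ gives the sharp bound $\epsilon/(1-\rho^2)$.

(iii) For every such joint law, the leading eigenvalues and eigenvectors of the AD matrix converge, and no spurious leading eigenvalues occur (Theorem 4.1).

The shape of the limit is suggested by Kato's product formula for arbitrary pairs of semigroups [10], and by its operator-norm versions [11, 12]. These do not apply directly. The factors of AD are not functions of the limiting generators, they are self-adjoint for different inner products, and in (iii) they are random. We also borrow smoothing of graph functions from [13], comparison through optimal transport from [14], and the Aubin–Nitsche duality argument [15].

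Section 2 sets up the model, and Section 3 states the asymptotic results. Section 4 treats the algorithm on finite samples. Sections 5 and 6 apply the results to examples, and Section 7 concludes. The proofs of the theorems are in the Appendix.

## 2. Joint sensor model and alternating diffusion

### 2.1 Geometric and statistical model

There are $r\ge2$ sensors. Sensor $i$ takes values in a compact submanifold $S_i$ of a Euclidean space, without boundary and of dimension $m_i\ge1$. We write $dV_i$ and $\Delta_i$ for its volume and Laplace–Beltrami operator.

An observation $\omega=(s_1,\dots,s_r)$ has law $\nu$ on $\Omega=S_1\times\dots\times S_r$, with marginals $\nu_i=p_i\,dV_i$. **Nothing is assumed about the dependence between the coordinates.** In particular, $\nu$ may be singular.

Let $\mathcal H=L^2(\nu)$, with complex scalars. We identify a function $u$ on $S_i$ with $\omega\mapsto u(s_i)$. Thus $L^2(\nu_i)$ and the Sobolev space $H^1(S_i)$ are subspaces of $\mathcal H$.

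### 2.2 Alternating diffusion

**Definition 2.1 (AD operator).** Given kernels $K_i$ and a probability measure $\mu$ on $\Omega$, set
$$k_i(\omega,\omega')=\epsilon^{-m_i/2}K_i\Big(\frac{|s_i-s_i'|}{\sqrt\epsilon}\Big),\qquad d_i(\omega)=\int k_i(\omega,\omega')\,d\mu(\omega'),$$
$$P_if(\omega)=\frac1{d_i(\omega)}\int k_i(\omega,\omega')f(\omega')\,d\mu(\omega'),\qquad D_\epsilon=P_r\cdots P_1,\qquad A_\epsilon=\frac{I-D_\epsilon}{\epsilon}.$$

Unless stated otherwise, $\mu=\nu$. For $r=2$, $D_\epsilon$ is the observable AD operator of [2].

Normalize $\int_{\mathbb R^{m_i}}K_i(|v|)\,dv=1$, which does not change $P_i$. The generator of sensor $i$ alone is [3]
$$L_i=\kappa_i(\Delta_i+2\nabla\log p_i\cdot\nabla),\qquad \kappa_i=\frac1{2m_i}\int_{\mathbb R^{m_i}}|v|^2K_i(|v|)\,dv.$$
The form of $-L_i$ in $L^2(\nu_i)$ is
$$a_i(u,v)=\kappa_i\int_{S_i}\big(\nabla u\cdot\nabla\bar v-\bar v\,\nabla\log p_i\cdot\nabla u\big)\,d\nu_i .$$

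**Definition 2.2 (Common Sobolev space and common generator).** Let
$$\mathcal V=H^1(S_1)\cap\dots\cap H^1(S_r)\subset\mathcal H,\qquad a=a_1+\dots+a_r\ \text{ on }\mathcal V.$$
Let $\Pi$ be the orthogonal projection onto the closure $\overline{\mathcal V}$ in $\mathcal H$. The common generator $A$ is the operator on $\overline{\mathcal V}$ associated with $a$. That is, $Au=f$ means that $u\in\mathcal V$, $f\in\overline{\mathcal V}$, and $a(u,v)=\langle f,v\rangle$ for all $v\in\mathcal V$.

An element of $\mathcal V$ is a quantity that every sensor can compute, almost surely, as an $H^1$ function of its own reading. With the norm $(\sum_i\|u\|^2_{H^1(S_i)})^{1/2}$, the space $\mathcal V$ is complete and embeds compactly in $\mathcal H$. The form $a+\lambda$ is bounded and coercive on $\mathcal V$ for large $\lambda$. Hence $A$ is m-sectorial with compact resolvent [16, Ch. VI].

## 3. Analysis of alternating diffusion under an arbitrary joint law

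**Assumption 3.1.**

- (A1) Each $S_i$ is of class $C^3$.
- (A2) Each $K_i\in C^1([0,\infty))$ is nonnegative, $K_i(0)>0$, and $K_i(t)+|K_i'(t)|\le c_1e^{-c_2t^2}$.
- (A3) Each $p_i$ is positive and of class $C^1$.

We fix a large $\lambda>0$, depending only on the $S_i,p_i,K_i$, and write
$$R_\epsilon=(A_\epsilon+\lambda)^{-1},\qquad R=(A+\lambda)^{-1}\Pi .$$
Eigenvalues are counted with algebraic multiplicity. The first theorem says that AD always has a limit.

**Theorem 3.2.** *Suppose (A1)–(A3) hold. For every joint law $\nu$, the operator $R_\epsilon$ exists for small $\epsilon$, and*
$$\eta_\epsilon:=\|R_\epsilon-R\|_{\mathcal H\to\mathcal H}\longrightarrow0\qquad(\epsilon\to0).$$
*Moreover, the following hold for small $\epsilon$.*

*(a) Let $U\subset\mathbb C$ be a disc whose boundary misses the spectrum of $A$. Then $A_\epsilon$ and $A$ have the same number of eigenvalues in $U$. Their spectral projections for $U$ differ in norm by at most $C_U\eta_\epsilon$. If the number is one, the eigenvalues also differ by at most $C_U\eta_\epsilon$.*

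*(b) Every eigenvalue $\zeta$ of $D_\epsilon$ satisfies $|\zeta|\le1+C\epsilon-c|1-\zeta|$.*

*(c) For each $t>0$, $\ \|D_\epsilon^{\lfloor t/\epsilon\rfloor}-e^{-tA}\Pi\|\le C_t(\epsilon+\eta_\epsilon)$.*

By (b), the eigenvalues of $D_\epsilon$ with modulus $1-O(\epsilon)$ lie within $O(\epsilon)$ of $1$, so (a) describes all of them. By (c), the iteration performs the marginalization $\Pi$ itself. The limit does not depend on the order of the sensors.

The setting of the main theorem of [2] is a special case. There $S_i=\iota_i(M)$ and $s_i=\iota_i(x)$ for a random point $x\in M$, so $\mathcal V=H^1(M)$.

**Corollary 3.3.** *In this setting, let $g^{(i)}$ be the metric induced by $\iota_i$, and let $q_i$ be the density of $x$ with respect to its volume. Then Theorem 3.2 holds with $\Pi=I$ and*
$$-A=\sum_i\kappa_i\big(\Delta^{(i)}+2\nabla^{(i)}\log q_i\cdot\nabla^{(i)}\big).\tag{1}$$

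**Remark.** Formula (1) has the form of the expansions in [4], and it corrects the coefficients displayed in the arXiv text of [2]. For two circles of radii $1$ and $\ell$, the second sensor contributes $\ell^{-2}\Delta^{(1)}$, whereas the formula in [2] has the factor $\ell$.

We next ask when, and how fast, AD recovers a given shared manifold.

- (A4) The $S_i$ and $p_i$ are smooth. There are a closed manifold $M$ of positive dimension and smooth surjective submersions $\pi_i:S_i\to M$ such that $\pi_1(s_1)=\dots=\pi_r(s_r)=:x$ almost surely.

No product structure or independence is required. Let $\nu_M$ be the law of $x$, and let $\Pi_M=\mathbb E[\,\cdot\mid x]$. Define a co-metric and a vector field on $M$ by
$$G_i(x)=\mathbb E[d\pi_i\,d\pi_i^{*}\mid x],\qquad b_i(x)=\mathbb E[d\pi_i(\nabla\log p_i)\mid x].$$
Both are smooth, and $G_i$ is positive definite. The restriction of $a$ to $H^1(M)\subset\mathcal V$ is the form of the elliptic operator
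$$A_Mu=-\sum_i\kappa_i\big(\operatorname{div}_{\nu_M}(G_i\,du)+b_iu\big),$$
which depends only on the marginals. Put $R_M=(A_M+\lambda)^{-1}\Pi_M$.

In the product model $S_i=\iota_i(M)\times N_i$, write $p_i=q_i(x)p_i(y\mid x)$. Since $\int\nabla_xp_i(y\mid x)\,dy=0$, we get $b_i=\nabla^{(i)}\log q_i$. So $A_M$ is again given by (1).

The dependence between the sensors enters through one quantity, which does not involve the kernels:
$$\Theta(\epsilon)=\sup\Big\{\|f_1-\Pi_Mf_1\|^2:\ f_i\in H^1(S_i),\ \ \sum_i\Big(\|f_i\|_{H^1(S_i)}^2+\frac{\|f_i-f_1\|^2}{\epsilon}\Big)\le1\Big\}.$$
It measures how far from a function of $x$ a smooth feature can be when all sensors nearly agree on it.

**Theorem 3.4.** *Suppose (A1)–(A4) hold. There are $c,C,\epsilon_0>0$, depending only on the $S_i,p_i,K_i,\pi_i$, such that for every joint law and every $\epsilon<\epsilon_0$,*
$$c\,\big(\epsilon+\Theta(\epsilon)\big)\ \le\ \|R_\epsilon-R_M\|\ \le\ C\,\big(\epsilon+\Theta(\epsilon)\big).$$
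*Moreover, $R_\epsilon\to R_M$ if and only if $\mathcal V=H^1(M)$. This condition holds whenever $\bigcap_iL^2(\nu_i)=L^2(\nu_M)$.*

Define the maximal correlation [17] of the first two sensors conditional on $x$ by
$$\rho=\sup\{|\langle g_1,g_2\rangle|:\ g_i\in L^2(\nu_i),\ \Pi_Mg_i=0,\ \|g_i\|\le1\}.$$
Conditional independence gives $\rho=0$.

**Corollary 3.5.** *If $\rho<1$, then $A=A_M$ and $\eta_\epsilon\le C\epsilon/(1-\rho^2)$.*

*Proof.* With $g_i=f_i-\Pi_Mf_i$,
$$\|f_1-f_2\|^2\ge\|g_1\|^2+\|g_2\|^2-2\rho\|g_1\|\|g_2\|\ge(1-\rho^2)\|g_1\|^2.$$
Hence $\Theta(\epsilon)\le\epsilon/(1-\rho^2)$, and Theorem 3.4 applies. ∎

## 4. Alternating diffusion algorithm

Let $\omega_1,\dots,\omega_n$ be independent samples from $\nu$, with empirical measure $\nu_n$. The algorithm has three steps.

1. Form the affinity matrices $\big(k_i(\omega_j,\omega_l)\big)_{j,l}$.
2. Normalize their rows to obtain Markov matrices $\mathbf P_i$.
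3. Compute the leading eigenpairs of $\mathbf P=\mathbf P_r\cdots\mathbf P_1$.

This is Definition 2.1 with $\mu=\nu_n$. Write $\mathbf A=(I-\mathbf P)/\epsilon$ and $[f]=(f(\omega_j))_{j\le n}$. Let $\|\cdot\|_n$ be the norm of $L^2(\nu_n)$, and set
$$\bar m=\max_im_i,\qquad \delta_n=(n\epsilon^{\bar m/2+1})^{-1/2}.$$

**Theorem 4.1.** *Suppose (A1)–(A3) hold, and fix any joint law $\nu$. Let $\epsilon=\epsilon_n\to0$ with $n\epsilon^{\bar m/2+1}\ge\log n$. Let $U$ be a disc whose boundary misses the spectrum of $A$.*

*With probability tending to one, $\mathbf A$ and $A$ have the same number of eigenvalues in $U$, and the eigenvalues of $\mathbf P$ satisfy the inequality in Theorem 3.2(b). If $(z,u)$ is a simple eigenpair of $A$ with $\|u\|=1$, then $\mathbf A$ has an eigenpair $(\hat z,\hat u)$ with*
$$|\hat z-z|+\|\hat u-[u]\|_n=O_P(\eta_\epsilon+\delta_n).$$

The required sample size depends on the largest single-sensor dimension. It does not depend on the dimension of the joint support. Under Corollary 3.5, the choice $\epsilon=n^{-2/(\bar m+6)}$ gives the error $O_P(n^{-2/(\bar m+6)})$.

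## 5. Application to dependent nuisance variables

**Orthogonal nuisance variables.** Let $s_1=(x,Oe_1)$ and $s_2=(x,Oe_2)$, where $O$ is uniform on $SO(3)$ and independent of $x$. The two nuisance vectors are always orthogonal, so the model of [2] does not apply. Conditional expectation from one to the other is the Funk transform. Its eigenvalues are the values of the Legendre polynomials at $0$, so $\rho=1/2$. AD recovers $M$ with error of exact order $\epsilon$.

**Sharpness and slow rates.** Let $M=\mathbb T=\mathbb R/2\pi\mathbb Z$ and $S_1=S_2=\mathbb T^2\subset\mathbb R^4$. Take $s_1=(x,y)$ and $s_2=(x,y+\xi)$, with $x,y,\xi$ independent and $x,y$ uniform. Put $\sigma_l=\mathbb Ee^{il\xi}$. If $f_1,f_2$ have Fourier coefficients $\alpha_{jl},\beta_{jl}$, then
$$\|f_1-f_2\|^2=\sum_{j,l}\Big(|\beta_{jl}-\bar\sigma_l\alpha_{jl}|^2+(1-|\sigma_l|^2)|\alpha_{jl}|^2\Big).$$
Taking $\beta_{jl}=\bar\sigma_l\alpha_{jl}$ is optimal in the definition of $\Theta$ up to a factor of two. Hence
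$$\Theta(\epsilon)\asymp\sup_{l\ne0}\Big(l^2+\frac{1-|\sigma_l|^2}{\epsilon}\Big)^{-1}.$$
Three choices of $\xi$ show the range of possible behavior.

1. Let $\xi=0$ with probability $\rho$, and let it be uniform otherwise. The maximal correlation is $\rho$, and the error is of order $\min\{1,\epsilon/(1-\rho^2)\}$. Thus Corollary 3.5 is sharp in both parameters.

2. Let $\xi$ be uniform on $\{0,2\pi\alpha\}$, with $\alpha$ irrational. Then $1-|\sigma_l|^2=\sin^2(\pi l\alpha)$, so $\rho=1$ and yet $\Theta(\epsilon)\to0$. If $\alpha$ is badly approximable, the error is of exact order $\sqrt\epsilon$. The upper bound follows from $\sin^2(\pi l\alpha)\ge c/l^2$. For the lower bound, Dirichlet's theorem gives $1\le l\le\epsilon^{-1/4}$ with $|\sin\pi l\alpha|\le C\epsilon^{1/4}$.

3. In the same example, let $\phi(\epsilon)\to0$ be any positive function. Choose the continued fraction denominators $l_j$ of $\alpha$ inductively. Given $l_j$, pick $\epsilon_j<1/j$ with $\phi(\epsilon_j)\le1/(jl_j^2)$, and then pick $l_{j+1}\ge\epsilon_j^{-1/2}$. This gives $\Theta(\epsilon_j)\ge c/l_j^2\ge cj\phi(\epsilon_j)$. So no rate in Theorem 3.2 is valid for all joint laws.

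## 6. Application to singular common structures

In these examples $r=2$ and the marginals are uniform. Thus $a$ is the sum of the two Dirichlet forms, weighted by $\kappa_1$ and $\kappa_2$.

**An orbit space.** Let $S_1=S_2=S$ and $s_2=gs_1$, where $g$ is independent of $s_1$ and uniform in a finite group $\mathcal G$ of isometries. Then $\mathcal V$ consists of the $\mathcal G$-invariant $H^1$ functions. The limit is a multiple of the Laplacian of the orbifold $S/\mathcal G$.

**A metric graph.** Let both sensors take values in a circle. Cut it into three arcs, and let $s_2$ be the image of $s_1$ after two of the arcs are exchanged. A function in $\mathcal V$ must be continuous in both arrangements, which forces one value at all six endpoints. The limit is a multiple of the Kirchhoff Laplacian on three loops joined at a point. Here each sensor determines the other, but AD does not recover the circle.

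**A common variable that is lost.** Split a circle into halves $I$ and $I^c$, and let $\nu$ be uniform on $(I\times I)\cup(I^c\times I^c)$. Both sensors know which half was chosen. Its indicator is not in $H^1$, however, and $\mathcal V$ contains only the constants. So $D_\epsilon^{\lfloor t/\epsilon\rfloor}$ converges to the mean.

## 7. Conclusions

AD converges for every joint law with regular marginals, and its limit is determined by the functions that have finite energy for all sensors. When a common manifold exists, $\epsilon+\Theta(\epsilon)$ is the exact order of the resolvent error.

Two limitations remain. We require each sensor's range to be a manifold, whereas the corollary in [2] is stated for compact metric nuisance spaces. We also do not claim that the sample size condition or the sampling rate in Theorem 4.1 is optimal.

## Appendix A. Proofs of Theorems 3.2, 3.4 and 4.1

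Throughout, $\epsilon$ is small. The constants in the lemmas depend only on the $S_i,p_i,K_i$. When one sensor is fixed we drop its index, write $s,s'$ for its coordinates, and put $f'=f(\omega')$.

For a probability measure $\mu$ on $\Omega$, with norms taken in $L^2(\mu)$, define $A_i=(I-P_i)/\epsilon$ and
$$J_i(f,g)=\frac1{2\epsilon}\iint k_i\,(f-f')\overline{(g-g')}\,d\mu\,d\mu',\qquad J_i(f)=J_i(f,f),$$
$$\|f\|_\epsilon^2=\|f\|^2+\sum_iJ_i(f).$$
Telescoping twice gives
$$A_\epsilon=\sum_iA_i-\epsilon\sum_{j<i}A_iT_{ij}A_j,\qquad T_{ij}=P_{i-1}\cdots P_{j+1}.\tag{A.1}$$

### A.1 Energy estimates

**Lemma A1.** *Let $\mu=\nu$. Then:*

1. *$d_i=p_i+O(\sqrt\epsilon)$ uniformly;*
2. *$A_iu\to-L_iu$ uniformly, for $u\in C^2(S_i)$;*
3. *$J_i(u)\le C\|u\|_{H^1(S_i)}^2$, for $u\in H^1(S_i)$.*

*Proof.* Fix a small $r_0>0$. The kernel is $O(e^{-c/\epsilon})$ where $|s-s'|\ge r_0$. Near $s$, write $S$ as a graph over $T_sS$ with coordinate $v=\sqrt\epsilon\,w$. Then $|v|\le|s-s'|\le|v|+C|v|^3$, the volume density is $1+O(|v|^2)$, and the Christoffel symbols vanish at $v=0$. By (A2),
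$$k\,dV=\big(K(|w|)+O(\epsilon e^{-c|w|^2})\big)\,dw,$$
which gives the first claim.

For the second, integrate the expansion
$$(u(s')-u(s))p(s')=\sqrt\epsilon\,p\,\nabla u\cdot w+\epsilon\Big(\tfrac12p\,\nabla^2u(w,w)+(\nabla u\cdot w)(\nabla p\cdot w)\Big)+\epsilon|w|^2o(1).$$
Here $o(1)$ is bounded, and tends to zero uniformly in $s$ and in bounded $w$. The first term contributes $O(\epsilon^{3/2})$, and $\int K(|w|)ww^\top dw=2\kappa I$.

For the third, cover $S$ by finitely many bi-Lipschitz charts onto balls, so that each pair with $|s-s'|<r_0$ lies in one chart. In each ball use $\int|u(v+h)-u(v)|^2dv\le|h|^2\int|\nabla u|^2$, where the first integral is over $v$ with $v$ and $v+h$ in the ball. ∎

Fix $\tau\in(0,1]$ such that $K_i\ge K_i(0)/2$ on $[0,2\tau]$ for all $i$. Call $\mu$ *regular* if, for all $i$ and $y\in S_i$,
$$\mu\{|s_i-y|<\tau\sqrt\epsilon/2\}\ge C_0^{-1}\epsilon^{m_i/2},\qquad \mu\{|s_i-y|<\sqrt\epsilon\}\le C_0\epsilon^{m_i/2},$$
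and $|d_i-p_i|\le C_0\sqrt\epsilon$ holds $\mu$-almost everywhere.

**Lemma A2.** *For a suitable $C_0$, the measure $\nu$ is regular. If $n\epsilon^{\bar m/2+1}\ge\log n$, then $\nu_n$ is regular with probability at least $1-C/n$.*

*Proof.* The first claim follows from Lemma A1.

For the second, take a $\tau\sqrt\epsilon/4$-net of $S$, which has at most $Cn$ points. The balls of radii $\tau\sqrt\epsilon/4$ and $2\sqrt\epsilon$ around these points have expected counts of order $n\epsilon^{m/2}\ge\epsilon^{-1}\log n$. Chernoff's inequality and a union bound give the two mass conditions.

Given $\omega_j$, the variables $k(\omega_j,\omega_l)$ with $l\ne j$ are independent. Their size and variance are at most $C\epsilon^{-m/2}$. By Bernstein's inequality, their average deviates from its mean by more than $b\sqrt\epsilon$ with probability at most $2\exp(-cb^2n\epsilon^{m/2+1})$. This is at most $2n^{-2}$ for a large constant $b$. The term $l=j$ contributes $O(1/(n\epsilon^{m/2}))=O(\epsilon)$ to the degree. Now use Lemma A1 and a union bound over $j$. ∎

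Let $\mu$ be regular. Covering larger balls by balls of radius $\sqrt\epsilon$ and using (A2) gives $\int k\,(1+|s-s'|^2/\epsilon)\,d\mu'\le C$. Also $c\le d\le C$ and $|d-d'|\le C(|s-s'|+\sqrt\epsilon)$. Therefore
$$\int k\,\Big|\frac1d-\frac1{d'}\Big|^2d\mu'\le C\epsilon,\qquad J(f)\le\frac C\epsilon\|f\|^2.\tag{A.2}$$
Let $B(y)=\{\omega:|s-y|<\tau\sqrt\epsilon\}$. The choice of $\tau$ gives
$$k(\omega,\omega')\ge c\,\epsilon^{-m}\int_S1_{B(y)}(\omega)1_{B(y)}(\omega')\,dV(y).\tag{A.3}$$

**Lemma A3.** *Let $\mu$ be regular. There are linear maps $Q_i:L^2(\mu)\to C^1(S_i)$ such that*
$$\|Q_ig\|_{H^1(S_i)}\le C\|g\|_\epsilon,\qquad\|g-Q_ig\|\le C\sqrt\epsilon\,\|g\|_\epsilon .$$
*For every Lipschitz function $h$ on $S_i$,*
$$\|g-h\|\le C\big(\sqrt\epsilon\,\|g\|_\epsilon+\|Q_ig-h\|_{L^2(dV_i)}+\sqrt\epsilon\operatorname{Lip}h\big).\tag{A.4}$$

*Proof.* Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\tau/2]$ and is supported in $[0,\tau)$. Let $Qg(y)$ be the $\mu$-average of $g$ with weight $\chi(|s-y|/\sqrt\epsilon)$. The total weight is at least $c\epsilon^{m/2}$.

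Jensen's inequality gives $\|Qg\|_{L^2(dV)}\le C\|g\|$. It also gives $|g(\omega)-Qg(s)|^2\le C\int k|g-g'|^2d\mu'$, which proves the bound on $\|g-Qg\|$.

Next put
$$F(y)=\epsilon^{-m/2}\int_{B(y)}|g-Qg(y)|^2d\mu\le C\epsilon^{-m}\iint_{B(y)^2}|g-g'|^2d\mu\,d\mu'.$$
By (A.3), $\int_SF\,dV\le C\epsilon J(g)$. Differentiating the weighted average gives $|\nabla Qg|^2\le CF/\epsilon$, which proves the $H^1$ bound.

Finally,
$$\|g-h\|^2\le C\epsilon^{-m/2}\int_S\int_{B(y)}|g(\omega)-h(s)|^2d\mu\,dV(y).$$
Inserting $Qg(y)$ and $h(y)$ between $g(\omega)$ and $h(s)$ gives (A.4). ∎

The next lemma is the main estimate. It shows that the product controls the energies of all the sensors at once, whatever their dependence.

**Lemma A4.** *Let $\mu$ be regular. Then $\|P_i\|\le C$, and*
$$|\langle A_if,g\rangle|\le CJ_i(f)^{1/2}\|g\|_\epsilon,\qquad \sqrt\epsilon\,\|A_if\|\le CJ_i(f)^{1/2},\qquad\sqrt\epsilon\,\|A_i^*g\|\le C\|g\|_\epsilon,\tag{A.5}$$
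$$|\langle A_\epsilon f,g\rangle|\le C\|f\|_\epsilon\|g\|_\epsilon,\tag{A.6}$$
$$\|D_\epsilon f\|^2\le(1+C\epsilon)\|f\|^2-c\epsilon\|f\|_\epsilon^2.\tag{A.7}$$
*Moreover, the iterates $f_0=f$, $f_i=P_if_{i-1}$ satisfy $\sum_iJ_i(f_{i-1})\asymp\sum_iJ_i(f)$.*

*Proof.* By symmetry of $k_i$, we have $\langle A_if,g\rangle=J_i(f,g/d_i)$. By (A.2), $J_i(g/d_i)\le C\|g\|_\epsilon^2$. This proves the first bound in (A.5). The second is Jensen's inequality. The third follows from the first and (A.2) by duality. These bounds give $\|P_i\|\le C$, and with (A.1) they give (A.6).

Now fix a sensor. The operator $P$ is self-adjoint for $\langle f,g\rangle_d=\langle df,g\rangle$, and
$$\langle(I\pm P)f,f\rangle_d=\frac12\iint k\,|f\pm f'|^2d\mu\,d\mu'.$$
For any set $B$,
$$\iint_{B^2}|f+f'|^2=2\mu(B)\int_B|f|^2+2\Big|\int_Bf\Big|^2.$$
With (A.3) and regularity, this shows $I+P\ge cI$. Hence $I-P^2\ge c(I-P)$.

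The function $P|f|^2-|Pf|^2$ is nonnegative. Its integral with weight $d$ equals $\langle(I-P^2)f,f\rangle_d$. Since $d\le C$,
$$\int\big(P|f|^2-|Pf|^2\big)\,d\mu\ge c\epsilon J(f).$$
On the other hand, symmetry, Cauchy–Schwarz and (A.2) give
$$\Big|\int\big(|f|^2-P|f|^2\big)\,d\mu\Big|\le\frac12\iint k\,|f-f'|\,(|f|+|f'|)\Big|\frac1d-\frac1{d'}\Big|\le C\epsilon J(f)^{1/2}\|f\|.$$
Adding the two and using Young's inequality,
$$\|f\|^2-\|P_if\|^2\ge c\epsilon J_i(f)-C\epsilon\|f\|^2.\tag{A.8}$$

By (A.2) and (A.5),
$$|J_i(f)^{1/2}-J_i(f_{i-1})^{1/2}|\le C\epsilon^{-1/2}\|f-f_{i-1}\|\le C\sum_{j<i}J_j(f_{j-1})^{1/2}.$$
Induction on $i$ proves the last claim of the lemma. Applying (A.8) to each $f_{i-1}$ and summing gives (A.7). ∎

Since $\operatorname{Re}\langle D_\epsilon f,f\rangle\le\frac12(\|D_\epsilon f\|^2+\|f\|^2)$, (A.7) lets us fix $\lambda$ so that, for every regular $\mu$,
$$\operatorname{Re}\langle(A_\epsilon+\lambda)f,f\rangle\ge c\|f\|_\epsilon^2.\tag{A.9}$$
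We also take $\lambda$ large enough for $a+\lambda$ to be coercive on $\mathcal V$. By (A.9), $R_\epsilon$ exists and
$$\|R_\epsilon f\|_\epsilon+\|R_\epsilon^*f\|_\epsilon\le C\|f\|.\tag{A.10}$$

### A.2 Proof of Theorem 3.2

*Step 1: compactness.* Let $\|g_\epsilon\|_\epsilon$ be bounded along a sequence $\epsilon\to0$. By Lemma A3 and Rellich's theorem, along a subsequence each $Q_ig_\epsilon$ converges in $L^2$ to an element of $H^1(S_i)$. Since $\|g_\epsilon-Q_ig_\epsilon\|\to0$, these limits coincide. Thus $g_\epsilon\to g$ in $\mathcal H$, with $g\in\mathcal V$.

*Step 2: consistency.* We claim that along this subsequence
$$\langle A_\epsilon u,g_\epsilon\rangle\to a(u,g)\qquad\text{for every }u\in\mathcal V.\tag{A.11}$$
Smooth common functions need not be dense in $\mathcal V$, so we approximate $u$ separately for each sensor. For $\tilde u\in C^2(S_i)$, Lemma A1 gives
$$\langle A_i\tilde u,g_\epsilon\rangle\to-\langle L_i\tilde u,g\rangle=a_i(\tilde u,g),\qquad\sqrt\epsilon\,\|A_i\tilde u\|\to0.$$
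By (A.5) and Lemma A1,
$$|\langle A_i(u-\tilde u),g_\epsilon\rangle|+\sqrt\epsilon\,\|A_i(u-\tilde u)\|\le C\|u-\tilde u\|_{H^1(S_i)}.$$
Hence $\langle A_iu,g_\epsilon\rangle\to a_i(u,g)$ and $\sqrt\epsilon\|A_iu\|\to0$. The cross terms in (A.1) are at most $C\sqrt\epsilon\|A_ju\|\cdot\sqrt\epsilon\|A_i^*g_\epsilon\|$, which tends to zero by (A.5). This proves (A.11).

*Step 3: norm convergence.* Take any sequence $\epsilon\to0$ and unit vectors $f_\epsilon$. Pass to a subsequence with $f_\epsilon\rightharpoonup f$. Put $u=Rf$ and $e_\epsilon=R_\epsilon f_\epsilon-u$.

By (A.10) and Lemma A1, $\|e_\epsilon\|_\epsilon$ is bounded. So along a further subsequence $e_\epsilon\to e\in\mathcal V$. By (A.9) and (A.11),
$$c\|e_\epsilon\|_\epsilon^2\le\operatorname{Re}\big(\langle f_\epsilon,e_\epsilon\rangle-\langle(A_\epsilon+\lambda)u,e_\epsilon\rangle\big)\longrightarrow\operatorname{Re}\big(\langle f,e\rangle-a(u,e)-\lambda\langle u,e\rangle\big)=0.$$
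Since $R$ is compact, $Rf_\epsilon\to u$. Thus $(R_\epsilon-R)f_\epsilon\to0$ along the subsequence. The original sequence was arbitrary, so $\eta_\epsilon\to0$.

*Step 4: part (a).* Put $R(z)=(A-z)^{-1}\Pi$, $R_\epsilon(z)=(A_\epsilon-z)^{-1}$ and $w=z+\lambda$. Then $R(z)=R(I-wR)^{-1}$ and $(I-wR)^{-1}=I+wR(z)$, and likewise for $R_\epsilon$. Consequently
$$R_\epsilon(z)-R(z)=(I-wR_\epsilon)^{-1}(R_\epsilon-R)(I-wR)^{-1}.\tag{A.12}$$
A Neumann series shows that, for small $\eta_\epsilon$, the resolvent $R_\epsilon(z)$ exists on $\partial U$ and differs there from $R(z)$ by at most $C_U\eta_\epsilon$.

Integrating over $\partial U$ compares the spectral projections $E_\epsilon$ and $E$. Projections at distance less than one have equal rank. In the rank-one case, with eigenvalues $z_\epsilon$ and $z_0$, integrating against $z$ gives $\|z_\epsilon E_\epsilon-z_0E\|\le C_U\eta_\epsilon$. The eigenvalue bound follows.

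*Step 5: part (b).* Let $\|f\|=1$ and $z=\langle A_\epsilon f,f\rangle$. By (A.7) and (A.6),
$$|1-\epsilon z|\le\tfrac12(1+\|D_\epsilon f\|^2)\le1+\epsilon(C-c|z|).\tag{A.13}$$
Applying this to an eigenvector proves (b). The argument holds for every regular $\mu$.

*Step 6: part (c).* By (A.13), on the numerical range $W$ of $A_\epsilon$ we have $\operatorname{Re}z\ge c|z|-C$ and $\epsilon|z|\le C$. So $|1-\epsilon z|$ and $|e^{-\epsilon z}|$ are both at most $e^{\epsilon(C-c|z|)}$, and $|1-\epsilon z-e^{-\epsilon z}|\le C\epsilon^2|z|^2$. Telescoping gives, for $z\in W$,
$$|(1-\epsilon z)^{\lfloor t/\epsilon\rfloor}-e^{-tz}|\le C_t\,\epsilon\,(|z|+|z|^2)e^{-ct|z|/2}\le C_t\epsilon.$$
The Crouzeix–Palencia theorem [18] states that $\|\phi(T)\|\le(1+\sqrt2)\sup|\phi|$ for a bounded operator $T$ and an entire function $\phi$, the supremum being over the numerical range of $T$. Thus $\|D_\epsilon^{\lfloor t/\epsilon\rfloor}-e^{-tA_\epsilon}\|\le C_t\epsilon$.

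After adjusting $c\in(0,1)$ and $C$, the numerical ranges of both $A_\epsilon$ and $A$ lie in $\{\operatorname{Re}z\ge c|z|-C\}$. On the hyperbola $\Gamma=\{\operatorname{Re}z=c|z|-C-2\}$, both resolvents then have norm at most one. By (A.12), they differ there by at most $C(1+|z|)^2\eta_\epsilon$. Integrating against $e^{-tz}$ over $\Gamma$ gives $\|e^{-tA_\epsilon}-e^{-tA}\Pi\|\le C_t\eta_\epsilon$. ∎

### A.3 Proof of Theorem 3.4

Here $\mu=\nu$, and constants may also depend on the $\pi_i$. The formal adjoint of $L_i$ in $L^2(\nu_i)$ is $L_i^*=\kappa_i(\Delta_i-\Delta_ip_i/p_i)$. On $\bigcap_iH^2(S_i)$, put
$$L=\sum_iL_i,\qquad L^*=\sum_iL_i^*,\qquad |u|_2=\sum_i\|u\|_{H^2(S_i)}.$$

**Lemma A5.** *Suppose the $S_i$ and $p_i$ are smooth. For $u,v\in\bigcap_iH^2(S_i)$ and $g\in\mathcal H$,*
$$|\langle(A_\epsilon+L)u,g\rangle|+|\langle(A_\epsilon^*+L^*)u,g\rangle|\le C\sqrt\epsilon\,|u|_2\|g\|_\epsilon,\tag{A.14}$$
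$$|\langle(A_\epsilon+L)u,v\rangle|\le C\epsilon\,|u|_2|v|_2.\tag{A.15}$$

*Proof.* Fix a sensor and let $Tf(s)=\int_Sk(s,s')f(s')\,dV(s')$. We first show that, for some smooth function $\beta$,
$$\|Tf-f\|\le C\epsilon\|f\|_{H^2},\qquad\|Tf-f-\epsilon\kappa(\Delta+\beta)f\|\le C\epsilon^2\|f\|_{H^4}.\tag{A.16}$$

Since $|\exp_sv-s|^2=|v|^2+O(|v|^4)$, Taylor's formula writes this function as $\langle H_s(v)v,v\rangle$. Here $H_s(v)=I+O(|v|^2)$ is symmetric and smooth in $(s,v)$. Inverting $v\mapsto H_s(v)^{1/2}v$ gives charts $\varphi_s$ on a ball of fixed radius with
$$|\varphi_s(v)-s|=|v|,\qquad\varphi_s(v)=\exp_s(v+O(|v|^3)).$$
Their volume density is $j_s(v)=1+O(|v|^2)$. Up to an operator with exponentially small kernel,
$$Tf(s)=\int\epsilon^{-m/2}K(|v|/\sqrt\epsilon)\,f(\varphi_s(v))\,j_s(v)\,dv.$$

Expand $(f\circ\varphi_s)j_s$ at $v=0$, with integral remainder of order $N=2$ or $N=4$. The odd terms integrate to zero. Up to exponentially small truncation errors, the constant term gives $f(s)$ and the quadratic term gives $\epsilon\kappa(\Delta+\beta)f(s)$, where $\beta(s)=\Delta_vj_s(0)$. The remainder is at most
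$$C\int_0^1\!\!\int\epsilon^{-m/2}K(|v|/\sqrt\epsilon)\,|v|^N\sum_{l\le N}|\nabla^lf|(\varphi_s(tv))\,dv\,dt.$$
For fixed $t$, substitute $s'=\varphi_s(tv)$. The resulting kernel is at most $C\epsilon^{N/2}(t^2\epsilon)^{-m/2}e^{-c|s-s'|^2/(t^2\epsilon)}$, so Schur's test proves (A.16).

The same expansion gives $d=Tp=p+\epsilon\kappa(\Delta+\beta)p+O(\epsilon^2)$ uniformly. On $L^2(\nu_i)$ we have
$$P_iu-u=\frac{T(pu)-u\,Tp}{d},\qquad P_i^*u=T(pu/d).$$
Also $p/d=1-\epsilon\kappa(\Delta p/p+\beta)+O(\epsilon^2)$ uniformly. Inserting (A.16), the terms with $\beta$ cancel. For $Z=A_i+L_i$ and $Z^*=A_i^*+L_i^*$ we obtain
$$\|A_iu\|+\|A_i^*u\|\le C\|u\|_{H^2},\qquad\|Zu\|+\|Z^*u\|\le C\epsilon\|u\|_{H^4}.\tag{A.17}$$

By duality, $\|Z\|_{L^2\to H^{-4}}\le C\epsilon$. Interpolating with $\|Z\|_{H^4\to L^2}\le C\epsilon$ gives $\|Z\|_{H^2\to H^{-2}}\le C\epsilon$. Together with $\|Z\|_{H^2\to L^2}\le C$, this gives $\|Z\|_{H^2\to H^{-1}}\le C\sqrt\epsilon$. The same bounds hold for $Z^*$. By Lemma A3,
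$$|\langle Zu,g\rangle|\le\|Zu\|_{H^{-1}}\|Q_ig\|_{H^1}+\|Zu\|\,\|g-Q_ig\|\le C\sqrt\epsilon\,\|u\|_{H^2}\|g\|_\epsilon,$$
and likewise for $Z^*$. Also $|\langle Zu,v\rangle|\le C\epsilon\|u\|_{H^2}\|v\|_{H^2}$.

It remains to bound the cross terms in (A.1) and in its adjoint. By (A.5) and (A.17),
$$\epsilon\|A_ju\|\,\|A_i^*g\|+\epsilon\|A_i^*u\|\,\|A_jg\|\le C\sqrt\epsilon\,|u|_2\|g\|_\epsilon,\qquad\epsilon\|A_ju\|\,\|A_i^*v\|\le C\epsilon|u|_2|v|_2.\qquad∎$$

*Step 1: an equivalent modulus.* Put
$$\theta=\sup_{g\ne0}\frac{\|g-\Pi_Mg\|^2}{\|g\|_\epsilon^2}.$$
Given $g$, take $f_i=Q_ig$. Lemma A3 then gives $\theta\le C(\epsilon+\Theta)$. Conversely, given $(f_i)$ admissible in the definition of $\Theta$, take $g=f_1$. By Lemma A1 and (A.2),
$$J_i(g)\le2J_i(f_i)+C\epsilon^{-1}\|f_1-f_i\|^2\le C.$$
Hence $\Theta\le C\theta$, and $\epsilon+\theta\asymp\epsilon+\Theta$.

*Step 2: upper bound.* For $f,h\in\mathcal H$, put $u=R_Mf$ and $v=R_M^*h$. Elliptic regularity on $M$ gives $|u|_2\le C\|f\|$ and $|v|_2\le C\|h\|$.

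The function $F=f-\lambda u+Lu$ satisfies $\|F\|\le C\|f\|$. By the weak equation for $u$, it is orthogonal to $H^1(M)$, so $\Pi_MF=0$. The error $e=R_\epsilon f-u$ solves
$$(A_\epsilon+\lambda)e=F-(A_\epsilon+L)u.\tag{A.18}$$
Pair this with $e$. Using $\langle F,e\rangle=\langle F,e-\Pi_Me\rangle$, (A.9) and (A.14), we obtain
$$\|e\|_\epsilon\le C(\sqrt\theta+\sqrt\epsilon)\|f\|.$$
The same argument for the adjoint shows that $e^*=R_\epsilon^*h-v$ satisfies $\|e^*\|_\epsilon\le C(\sqrt\theta+\sqrt\epsilon)\|h\|$.

Since $\langle F,v\rangle=0$, (A.18) gives
$$\langle e,h\rangle=\langle(A_\epsilon+\lambda)e,\,e^*+v\rangle=\langle(A_\epsilon+\lambda)e,e^*\rangle-\langle(A_\epsilon+L)u,v\rangle.$$
By (A.6) and (A.15), this is at most $C(\theta+\epsilon)\|f\|\|h\|$ in modulus. Thus $\|R_\epsilon-R_M\|\le C(\epsilon+\theta)$.

*Step 3: lower bound.* Given $g$, put $h=g-\Pi_Mg$ and $w=R_\epsilon h$. Since $R_Mh=0$, (A.9) gives
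$$c\|w\|_\epsilon^2\le|\langle h,R_\epsilon h\rangle|\le\|R_\epsilon-R_M\|\,\|h\|^2.$$
By (A.6),
$$\|h\|^2=\langle(A_\epsilon+\lambda)w,g\rangle\le C\|w\|_\epsilon\|g\|_\epsilon.$$
Combining the two gives $\theta\le C\|R_\epsilon-R_M\|$.

Next, $\|A_\epsilon+\lambda\|\le C/\epsilon$, so $\|R_\epsilon f\|\ge c\epsilon\|f\|$ for all $f$. The operator $R_M$ is compact and $\mathcal H$ is infinite-dimensional, so $\inf_{\|f\|=1}\|R_Mf\|=0$. Hence $\|R_\epsilon-R_M\|\ge c\epsilon$.

*Step 4: the criterion.* If $\mathcal V=H^1(M)$, then $R=R_M$ and Theorem 3.2 gives convergence.

Conversely, convergence implies $\Theta(\epsilon)\to0$. Taking all $f_i$ equal to a suitably scaled $u\in\mathcal V$ shows that $u=\Pi_Mu$. So every $u\in\mathcal V$ is a function of $x$. The same is true if $\bigcap_iL^2(\nu_i)=L^2(\nu_M)$.

Finally, a function of $x$ that lies in $H^1(S_1)$ lies in $H^1(M)$, because $\pi_1$ is onto and is locally a coordinate projection. Thus $\mathcal V=H^1(M)$ in both cases. ∎

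### A.4 Proof of Theorem 4.1

We work on the event $\mathcal R_n$ that $\nu_n$ is regular. By Lemma A2 its probability tends to one. On this event, Lemmas A3 and A4, (A.9), (A.10) and (A.13) hold for $\mu=\nu_n$. In particular, the claim about the eigenvalues of $\mathbf P$ follows. Note also that $\delta_n^2\le1/\log n\to0$.

**Lemma A6.** *For every deterministic $w\in\mathcal H$,*
$$\mathbb E\Big[1_{\mathcal R_n}\big\|\mathbf A[w]-[A_\epsilon w]\big\|_n^2\Big]\le C\delta_n^2\|w\|_\epsilon^2,$$
*where $A_\epsilon$ and $\|w\|_\epsilon$ refer to $\mu=\nu$.*

*Proof.* Put $w_0=w$ and $w_i=P_iw_{i-1}$. Then
$$\mathbf P[w]-[D_\epsilon w]=\sum_i\mathbf P_r\cdots\mathbf P_{i+1}\big(\mathbf P_i[w_{i-1}]-[w_i]\big).$$
On $\mathcal R_n$ the matrices $\mathbf P_i$ have bounded norm, and the empirical degrees are bounded below. So it suffices to estimate $n^{-1}\sum_l\psi(\omega_j,\omega_l)$, where
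$$\psi(\omega,\omega')=k_i(\omega,\omega')\big(w_{i-1}(\omega')-w_i(\omega)\big).$$

Given $\omega_j$, the terms with $l\ne j$ are independent and centered. Since $w_i(\omega)$ is the weighted mean of $w_{i-1}$, and by (A.5) for the diagonal term,
$$\iint|\psi|^2d\nu\,d\nu'\le C\epsilon^{1-m_i/2}J_i(w_{i-1}),\qquad\int|\psi(\omega,\omega)|^2d\nu\le C\epsilon^{1-m_i}J_i(w_{i-1}).$$
As $n\epsilon^{m_i/2}\ge1$, the average has second moment at most $C\epsilon J_i(w_{i-1})/(n\epsilon^{m_i/2})$. Divide by $\epsilon^2$ and use the last claim of Lemma A4. ∎

*Step 1: a common Hilbert space.* Let $\Gamma_n$ be a coupling of $\nu$ and $\nu_n$ attaining their 2-Wasserstein distance $W_n$. Since $\Omega$ is compact, $W_n\to0$ almost surely. Regard $\mathcal H$ and $L^2(\nu_n)$ as subspaces of $L^2(\Gamma_n)$. Extend $R$ and $\mathbf R=(\mathbf A+\lambda)^{-1}$ by zero on the orthogonal complements.

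For Lipschitz $h$ we have $\|h-[h]\|\le W_n\operatorname{Lip}h$. Also $\mathbb E\|[f]\|_n^2=\|f\|^2$ for all $f\in\mathcal H$. By density, $\|f-[f]\|\to0$ in probability for each $f\in\mathcal H$.

*Step 2: convergence on fixed functions.* Fix $f\in\mathcal H$, and put $w=R_\epsilon f$. Then
$$\mathbf R[f]-[w]=\mathbf R\big([A_\epsilon w]-\mathbf A[w]\big),$$
which is $O_P(\delta_n)$ by Lemma A6 and (A.10). Furthermore, $\mathbb E\|[w]-[Rf]\|_n^2\le\eta_\epsilon^2\|f\|^2$. With Step 1, this gives $\|(\mathbf R-R)f\|\to0$ in probability.

*Step 3: convergence in norm.* Fix $\gamma>0$. By Rellich's theorem and density, there is a finite-dimensional space $X\subset C^1(S_1)$ such that
$$\operatorname{dist}_{L^2(\nu_1)}(F,X)\le\gamma\|F\|_{H^1(S_1)}\qquad\text{for all }F\in H^1(S_1).$$
Let $\Pi_X$ be the orthogonal projection of $L^2(\Gamma_n)$ onto $X\subset\mathcal H$. Since $R^*$ maps boundedly into $\mathcal V$, we have $\|(I-\Pi_X)R^*\|\le C\gamma$.

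Now let $g=\mathbf R^*\phi$ with $\|\phi\|\le1$. By (A.10), the empirical norm $\|g\|_\epsilon$ is bounded. Let $h=\Pi_XQ_1g$, with $Q_1$ built from $\nu_n$. By Lemma A3, $\|Q_1g-h\|_{L^2(\nu_1)}\le C\gamma$ and $\operatorname{Lip}h\le C_X$. Then (A.4) and Step 1 give
$$\|g-h\|\le\|g-[h]\|_n+\|[h]-h\|\le C\gamma+C_X(\sqrt\epsilon+W_n).$$
This bounds $\|(I-\Pi_X)\mathbf R^*\|$. Taking adjoints,
$$\|\mathbf R-R\|\le\|(\mathbf R-R)\Pi_X\|+C\gamma+C_X(\sqrt\epsilon+W_n).$$
The first term tends to zero in probability, by Step 2 applied to a basis of $X$. As $\gamma$ is arbitrary, $\|\mathbf R-R\|\to0$ in probability.

The argument based on (A.12) now applies in $L^2(\Gamma_n)$, with constants depending only on $A$, $\lambda$ and $U$. With probability tending to one, it gives equal eigenvalue counts in $U$, and a fixed bound for $\|(\mathbf A-y)^{-1}\|$ on $\partial U$.

*Step 4: the rate.* Take a disc $U$ that isolates the simple eigenvalue $z$, and put $u_\epsilon=E_\epsilon u$. By Theorem 3.2,
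$$A_\epsilon u_\epsilon=z_\epsilon u_\epsilon,\qquad|z_\epsilon-z|+\|u_\epsilon-u\|\le C_U\eta_\epsilon.$$
By (A.9), $\|u_\epsilon\|_\epsilon$ is bounded. Lemma A6 shows that the residual $\mathbf r=(\mathbf A-z_\epsilon)[u_\epsilon]$ is $O_P(\delta_n)$.

Let $\mathbf E$ be the rank-one spectral projection of $\mathbf A$ for $U$, with eigenvalue $\hat z$, and put $\hat u=\mathbf E[u_\epsilon]$. For $y\in\partial U$,
$$(\mathbf A-y)^{-1}[u_\epsilon]=(z_\epsilon-y)^{-1}\big([u_\epsilon]-(\mathbf A-y)^{-1}\mathbf r\big).$$
Integrating over $\partial U$ gives $\|\hat u-[u_\epsilon]\|_n=O_P(\delta_n)$. Also $\|[u_\epsilon]-[u]\|_n=O_P(\eta_\epsilon)$, so $\|\hat u\|_n\to1$ in probability. Finally, $(\hat z-z_\epsilon)\hat u=\mathbf E\mathbf r$, which gives $|\hat z-z_\epsilon|=O_P(\delta_n)$. Combining these bounds proves the theorem. ∎
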